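# Real-time quantum estimation for the displaced thermal states family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the complex amplitude and the expected photon number of a displaced thermal state when the samples arrive one by one and an estimate is required after each of them. Arbitrary quantum memory is allowed, and the error is a positively weighted sum of the two mean square errors. For a sample size $n$ fixed in advance, the RLD bound is attained up to $O(n^{-2})$. We show that in real time the optimal order of the remainder, in the locally minimax sense, is $n^{-5/3}$. It is $n^{-3/2}$ if the samples are measured in prescheduled batches linked by classical feedback. The order $n^{-5/3}$ is also optimal for estimators that are locally unbiased at a given spin 1/2 state, provided that the state is neither pure nor maximally mixed.

## 1 Introduction

In classical estimation, computing an estimate does no harm to the samples, so the best estimators for all sample sizes can be used together. In quantum estimation, the best measurements for two sample sizes may be incompatible. This paper determines the order of the resulting loss.

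Hayashi [1] attained the right logarithmic derivative (RLD) bound [2, 3] for the displaced thermal states with a chain of beam splitters. The chain collects the amplitude of all samples in one mode, and the photons in the other modes are counted. It processes the samples in their order of arrival, but it reveals nothing about the amplitude until the collecting mode is measured. What accuracy is possible if both estimates must be kept up to date?

We compare three cases. In the *fixed size case*, the number $n$ of samples is known and there is one report. In the *batch case*, there is a report after every sample, and the data come from collective measurements on prescheduled consecutive batches. In the *real-time case*, there is a report after every sample, and any quantum information may be kept. For a positively weighted sum of the mean square errors (MSEs) of the amplitude and the photon number, the remainders over the RLD bound are as follows.

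| Case | Remainder |
|---|---|
| Fixed size [1] | $O(n^{-2})$ |
| Real-time | optimal order $n^{-5/3}$ |
| Batch | optimal order $n^{-3/2}$ |

Here an optimal order is one that some estimator attains for all large $n$, locally uniformly in the state, and that no estimator improves to little $o$ uniformly on an open set of states.

The first order theory of collective measurements is well established [4, 5]. Kumagai and Hayashi [6] proved that the photon number estimate of [1] has minimum variance among unbiased estimates. The gap at a finite number of samples was studied in [7]. Aziz, Smerzi and Wang [8] classified its decay for asymptotically compatible finite-dimensional models of full rank, including blocks linked by classical feedback. Measurements through auxiliary oscillators appear in [8, 9, 10]. These works evaluate the final estimate. Anytime-valid tomography [11] concerns confidence sets computed from a growing measurement record. To our knowledge, the cost of making collective estimators compatible across all sample sizes has not been determined before.

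Our lower bound combines a number–amplitude uncertainty relation, of the kind studied in [12], with the weighted van Trees argument [13]. Our construction uses the beam splitters of [1] and the two-mode description of the heterodyne [14]. It also borrows the tree of noisy partial sums from differentially private counting [15, 16].

## 2 Real-time estimation theory

Let $\{\rho_\theta\mid\theta\in\Theta\}$ be a family of faithful states on a separable Hilbert space $\mathcal H$. For an operator $X$, we write $|X|^2=X^*X$.

### 2.1 Real-time case

A *real-time estimator* consists of POVMs $M^n$ on $\mathcal H^{\otimes n}$ and estimates $\hat\theta_n(\omega_1,\dots,\omega_n)$. The data of $M^n$ lie in a product $\Omega_1\times\dots\times\Omega_n$ of standard Borel spaces, and we require
$$M^{n+1}(B\times\Omega_{n+1})=M^n(B)\otimes 1. \tag{1}$$
Every procedure that produces $\omega_n$ before receiving sample $n+1$ satisfies (1).

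Fix $\theta$, and let $P$ and $E$ be the distribution of the data and its expectation. The Radon–Nikodym theorem for trace class operators defines a random state $\tau_n$ by
$$\sqrt{\rho_\theta^{\otimes n}}\,M^n(d\omega)\sqrt{\rho_\theta^{\otimes n}}=\tau_n(\omega)P(d\omega).$$
We put $\langle X\rangle_n=\operatorname{tr}\tau_nX$. Condition (1) becomes
$$E[\tau_n\mid\omega_1,\dots,\omega_t]=\tau_t\otimes\rho_\theta^{\otimes(n-t)},\qquad 0\le t\le n. \tag{2}$$

Conversely, POVMs satisfying (1) can be performed sequentially. Fix any reference value of $\theta$. Given the past data, (2) shows that
$$(\tau_n\otimes\rho_\theta)^{1/2}\phi\longmapsto\tau_{n+1}^{1/2}\phi$$
extends to an isometry from the support of $\tau_n\otimes\rho_\theta$ into the square integrable vector-valued functions of $\omega_{n+1}$. These isometries define instruments whose composition realizes $M^n$.

### 2.2 Batch case

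A *batch estimator* is a real-time estimator of the following form. Times $0=t_0<t_1<\cdots$ are fixed. At time $t_h$, the samples $t_{h-1}+1,\dots,t_h$ are measured by an arbitrary POVM, which may depend on earlier data. No data are obtained at other times. The recursive estimators of [1] are the case $t_h=h$.

For $t_h\le n<t_{h+1}$, we have
$$\tau_n=\tau^{(1)}\otimes\dots\otimes\tau^{(h)}\otimes\rho_\theta^{\otimes(n-t_h)},\qquad E\tau^{(i)}=\rho_\theta^{\otimes(t_i-t_{i-1})}. \tag{3}$$

## 3 Quantum displaced thermal states family

We now take
$$\rho_{\zeta,N}=\frac1{\pi N}\int_{\mathbb C}e^{-|\alpha-\zeta|^2/N}|\alpha\rangle\langle\alpha|\,d^2\alpha,\qquad \zeta=\frac{\theta^1+i\theta^2}{\sqrt2},\quad N=\theta^3>0,$$
and put $v=N(N+1)$. For the weight matrix $G=\operatorname{diag}(g,g,g_0)$ with $g,g_0>0$, the RLD bound is $C^R_\theta(G)=2g(N+1)+g_0v$ [1]. Define the *losses*
$$w_n=n^2E|\hat\zeta_n-\zeta|^2-n(N+1),\qquad u_n=n^2E(\hat N_n-N)^2-nv.$$
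If $V_n$ is the MSE matrix, the remainder is
$$\Delta_n(\theta):=\operatorname{Tr}GV_n-\frac{C^R_\theta(G)}n=\frac{2gw_n+g_0u_n}{n^2}.$$
The fixed size estimator of [1] has $w_n=0$ and $u_n=vn/(n-1)$.

### 3.1 Trade-off between complex amplitude and expected photon number

A *smooth prior* is a probability density $\lambda=\psi^2$, where $\psi$ is real, smooth and compactly supported in $\Theta$. A superscript $\lambda$ denotes the average over $\lambda$. Positive constants $c,C$ may change from line to line.

**Theorem 1.** *For every smooth prior $\lambda$, there are $c,C>0$ such that every real-time estimator satisfies, for all $n$, the bounds $w_n^\lambda,u_n^\lambda\ge1-C$ and*
$$\bigl(u_n^\lambda+C\bigr)^2\Bigl(\frac1n\sum_{t=1}^nw_t^\lambda+C\Bigr)\ge cn. \tag{4}$$
*If the estimator is locally unbiased at $\theta$ for all $n\ge n_0$, the same holds for the losses at $\theta$, with constants depending on $\theta$ and $n_0$.*

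**Theorem 2.** *For each $0<\gamma<1$, there are constants $C,n_0$ and a real-time estimator with the following property. For all $n\ge n_0$ and all $\theta$, it is unbiased and*
$$w_n\le C(N+1)\,n^\gamma,\qquad u_n\le C(N+1)^2\,n^{(1-\gamma)/2}.$$

Thus, for $0<\gamma<1$, the locally uniform orders $w_n=O(n^\gamma)$ and $u_n=O(n^{\gamma'})$ can be attained together exactly when $\gamma+2\gamma'\ge1$.

**Corollary 3.** *Some real-time estimator has $\Delta_n=O(n^{-5/3})$, uniformly for bounded $N$. For every real-time estimator and every nonempty open set $\Theta_0\subset\Theta$,*
$$\limsup_{n\to\infty}\ n^{5/3}\sup_{\theta\in\Theta_0}\Delta_n(\theta)>0.$$

*Proof.* For the first claim, take $\gamma=1/3$. For the second, take $\lambda$ supported in $\Theta_0$. Both averaged losses are bounded below, so failure of the claim would make both $o(n^{1/3})$. After replacing finitely many initial estimates by constants, this contradicts (4). ∎

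**Theorem 4.** *For batch estimators, both statements of Corollary 3 hold with $3/2$ in place of $5/3$.*

### 3.2 Lower bound in the real-time case

At a given $\theta$, let $a_i$ denote the annihilation operator of sample $i$ minus $\zeta$. Put
$$A_n=\sum_{i\le n}a_i,\qquad K_n=\sum_{i\le n}a_i^*a_i,$$
$$W_n=E\bigl\langle|A_n-\langle A_n\rangle_n|^2\bigr\rangle_n,\qquad U_n=E\bigl\langle(K_n-\langle K_n\rangle_n)^2\bigr\rangle_n.$$
All photon number moments of $\tau_n$ are almost surely finite, because those of its mean $\rho=\rho_\theta^{\otimes n}$ are finite.

Let $\partial_\zeta$ be the Wirtinger derivative. A calculation in the number basis gives
$$\partial_\zeta\rho=[A_n^*,\rho]=v^{-1/2}\sqrt\rho\,A_n^*\sqrt\rho,\qquad \partial_N\rho=v^{-1}\sqrt\rho\,(K_n-nN)\sqrt\rho. \tag{5}$$
The scores of the data are therefore $l_\zeta=\langle A_n^*\rangle_n/\sqrt v$ and $l_N=(\langle K_n\rangle_n-nN)/v$. They have mean zero, and
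$$E|l_\zeta|^2=\frac{nN-W_n}{v},\qquad El_N^2=\frac{nv-U_n}{v^2}. \tag{6}$$

**Lemma 5.** *We have $w_n^\lambda\ge W_n^\lambda-C$ and $u_n^\lambda\ge U_n^\lambda-C$, where $C$ depends only on $\lambda$. For a locally unbiased estimate, $w_n\ge W_n$ and $u_n\ge U_n$.*

*Proof.* Project the estimate onto a product of a disc and a bounded interval containing the support of $\lambda$. This does not increase either averaged loss, so we may assume that the estimate is bounded. Put
$$S=(N+1)\Bigl(l_\zeta+\frac{\partial_\zeta\lambda}{\lambda}\Bigr),\qquad S'=vl_N+\frac{\partial_N(v\lambda)}\lambda.$$
Integration by parts gives
$$\int E[(\hat\zeta_n-\zeta)S]\,\lambda=\int(N+1)\lambda,\qquad \int E[(\hat N_n-N)S']\,\lambda=\int v\lambda.$$
Expand the averages of $|n(\hat\zeta_n-\zeta)-\bar S|^2$ and $(n(\hat N_n-N)-S')^2$, and use (6). We obtain
$$0\le w_n^\lambda-\int\frac{N+1}NW_n\lambda+\int\frac{(N+1)^2|\partial_\zeta\lambda|^2}\lambda,\qquad 0\le u_n^\lambda-U_n^\lambda+\int\frac{(\partial_N(v\lambda))^2}\lambda.$$
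The last integral in each inequality is finite because $\lambda=\psi^2$. In the locally unbiased case, make the same expansions at $\theta$ for the original estimate, with $S=(N+1)l_\zeta$ and $S'=vl_N$. ∎

The next lemma says that accurate amplitudes in $m$ modes force a number variance of order $m$.

**Lemma 6.** *Let $\tau$ be a random state with mean $\rho_\theta^{\otimes n}$, and write $\langle X\rangle=\operatorname{tr}\tau X$. Let $b_1,\dots,b_m$ be linear combinations of the $a_i$ with fixed orthonormal coefficient vectors. If*
$$\epsilon:=E\sum_{k=1}^m\bigl\langle|b_k-\langle b_k\rangle|^2\bigr\rangle\le\epsilon_0:=\min\{1,N/2\},$$
*then $E\operatorname{Var}_\tau K_n\ge c_Nm$, where $c_N=N^2/(48(2N+1))$.*

*Proof.* Put $\beta_k=\langle b_k\rangle$, and let $\epsilon_\tau$ be the sum whose expectation is $\epsilon$. When $\beta\ne0$, define $b=\sum_k\bar\beta_kb_k/\|\beta\|$, so that $\langle b\rangle=\|\beta\|$. The Schwarz inequality and $[b,b^*]=1$ give
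$$\bigl\langle|b-\langle b\rangle|^2\bigr\rangle\le\epsilon_\tau,\qquad \bigl\langle|b^*-\langle b^*\rangle|^2\bigr\rangle\le\epsilon_\tau+1.$$
Hence $X=i(b^*-b)$ has variance at most $2+4\epsilon_\tau$. Since $[K_n,X]=i(b^*+b)$, Robertson's uncertainty relation gives
$$\|\beta\|^2\le(2+4\epsilon_\tau)\operatorname{Var}_\tau K_n.$$
This also holds when $\beta=0$. Taking square roots and applying the Schwarz inequality, we get
$$(E\|\beta\|)^2\le6\,E\operatorname{Var}_\tau K_n.$$

On the other hand,
$$E\|\beta\|^2=mN-\epsilon\ge\frac{mN}2,\qquad E\|\beta\|^4\le m\sum_k\operatorname{tr}\rho(b_k^*b_k)^2=m^2(2N^2+N).$$
Hölder's inequality in the form $(E\|\beta\|)^2\ge(E\|\beta\|^2)^3/E\|\beta\|^4$ completes the proof. ∎

*Proof of Theorem 1.* Put $W=n^{-1}\sum_{t\le n}W_t$. By (2), $\langle A_t\rangle_t$ is a conditional expectation of $\langle A_t\rangle_n$. Therefore
$$W_t=tN-E|\langle A_t\rangle_t|^2\ge E\bigl\langle|A_t-\langle A_t\rangle_n|^2\bigr\rangle_n. \tag{7}$$

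The $n\times n$ lower triangular matrix of ones maps $(a_i)$ to $(A_t)$. Its singular values are
$$\kappa_k=\Bigl(2\sin\frac{(2k-1)\pi}{4n+2}\Bigr)^{-1}\ge\frac n{4k},\qquad 1\le k\le n.$$
Let $b_k$ be the modes given by its right singular vectors. Summing (7) gives
$$nW\ge\sum_k\kappa_k^2\,E\bigl\langle|b_k-\langle b_k\rangle_n|^2\bigr\rangle_n.$$
Thus the first $m$ of these modes have $\epsilon\le16m^2W/n$.

Set $x=\frac14\sqrt{\epsilon_0n/(W+1)}$. If $x\ge1$, Lemma 6 with $m=\lfloor x\rfloor$ gives $U_n\ge c_Nx/2$. If $x<1$, then $U_n+1\ge x$. In both cases,
$$U_n+1\ge c\sqrt{\frac n{W+1}}, \tag{8}$$
with $c$ uniform on compact subsets of $\Theta$.

The right side of (8) is convex in $W$, so (8) also holds for the averages over $\lambda$. Lemma 5 now gives (4) and the stated lower bounds on the two losses. The pointwise assertion follows in the same way, with the times before $n_0$ absorbed into $C$. ∎

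### 3.3 Optimal order in the batch case

*Proof of Theorem 4.* Variances add in the product state (3). Apply Lemma 6 to one batch of length $L$, with $m=1$ and $b_1=L^{-1/2}\sum a_i$. Either this batch contributes at least $L\epsilon_0$ to $W_n$, or it contributes at least $c_N$ to $U_n$. Each unmeasured sample contributes $N$ to $W_n$. Hence
$$W_n+U_n\ge c\,(h+n-t_h),\qquad t_h\le n<t_{h+1}.$$
The pairs $(h,n-t_h)$ are distinct for distinct $n$. So the maximum of $h+n-t_h$ over $n\le n_1$ is at least $\sqrt{n_1}-1$. Lemma 5 gives the lower bound.

For the upper bound, take $t_h=h^2$, apply the measurement of [1] to each batch, and pool the data. For $h\ge2$, the two MSEs are $(N+1)/h^2$ and $v/(h^2-h)$. Since $0\le n-h^2\le2h$, both losses are $O(\sqrt n)$. ∎

### 3.4 A heterodyne measurement with a running photon number

The ordinary heterodyne on $m$ samples has photon number loss of order $m$. We reduce this to $\sqrt m$ while keeping the amplitude loss bounded at all times.

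**Proposition 7.** *There is an absolute constant $C$ with the following property. For every $m$, some real-time measurement on $m$ samples reports $Z_k\in\mathbb C$ and $Y_k\in\mathbb R$ at each time $k\le m$, such that for all $\theta$,*
$$EZ_k=k\zeta,\qquad E|Z_k-k\zeta|^2\le(N+1)(k+C),$$
$$EY_k=(k-d_k)N,\qquad \operatorname{Var}Y_k\le vk+C(N+1)^2\sqrt m.$$
*The numbers $d_k\in[0,C\sqrt m]$ are deterministic and do not depend on $\theta$.*

The rest of this subsection proves the proposition. A real-time measurement can be stopped early, so we may assume $m=16^J$ with $J\ge1$. From here on, $a_i$ is the uncentered annihilation operator.

**Quadratic operators.** Add vacuum modes $\nu_1,\dots,\nu_m$. The heterodyne measures the commuting normal operators $\xi_i=a_i+\nu_i^*$. For a complex matrix $X$, put $X_\pm=(X\pm X^\dagger)/2$ and
$$Q(X)=\sum_{i,j}\Bigl[(X_+)_{ij}(a_i^*a_j-\nu_j^*\nu_i)+(X_-)_{ij}(a_i^*\nu_j^*-\nu_ia_j)\Bigr].$$
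This is a self-adjoint quadratic Hamiltonian. With $\eta_i=(a_i-\nu_i^*)/2$, direct calculation gives
$$Q(X)=\eta^\dagger X\xi+\xi^\dagger X^\dagger\eta+\operatorname{Re}\operatorname{Tr}X,\qquad [\xi,Q(X)]=X\xi,\qquad [\eta,Q(X)]=X^\dagger\eta.$$
Consequently, for real $p$, the unitary $T=e^{-ipQ(H)}$ and the matrix $\Gamma=e^{-ipH}$ satisfy
$$T^*\xi T=\Gamma\xi,\qquad T^*Q(X)T=Q(\Gamma^{-1}X\Gamma). \tag{9}$$

Let $\Pi_k$ project onto the first $k$ coordinates, and let $\|\cdot\|_F$ be the Frobenius norm. At $\zeta=0$, Wick's formula gives
$$\begin{aligned}
EQ(X)&=N\operatorname{Re}\operatorname{Tr}X,\\
\operatorname{Var}Q(X)&=v\|X_+\|_F^2+(N+1)\|X_-\|_F^2\le(N+1)^2\|X\|_F^2,\\
\operatorname{Cov}(K_k,Q(X))&=v\operatorname{Re}\operatorname{Tr}\Pi_kX.
\end{aligned}\tag{10}$$

**A triangular approximation of the identity.** We need a matrix close to the identity, so that $Q$ nearly counts photons. It must be lower triangular, so that reports need no future samples. Its partial column sums must be small, so that it disturbs the amplitude reports only slightly.

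Divide an interval $I$ of $r\ell$ indices into consecutive blocks $B_1,\dots,B_r$ of length $\ell$, where $r\ge2$. Write $\xi^{(h)}$ for the mean of $\xi$ over $B_h$. Define a real matrix $H_I$, zero outside $I\times I$, by
$$(H_I\xi)_i=\begin{cases}0,&i\in B_1,\\ \xi_i-\xi^{(h-1)},&i\in B_h,\ 1<h<r,\\ \xi^{(1)}-\xi^{(r-1)},&i\in B_r.\end{cases}$$
Let $\mathbf 1_k$ be the indicator vector of $[1,k]$, let $\mathbf 1=\mathbf 1_m$, and let $\Pi_I$ project onto the coordinates in $I$. Then $H_I$ is lower triangular, and
$$H_I\mathbf 1=H_I^{\mathsf T}\mathbf 1=0,\qquad \|H_I\|\le3,\qquad \|\mathbf 1_k^{\mathsf T}H_I\|^2\le3\ell, \tag{11}$$
$$\operatorname{Tr}(\Pi_I-H_I)=2\ell,\qquad \|\Pi_I-H_I\|_F^2\le2\ell+r. \tag{12}$$

To see this, write $H_I$ as the projection onto the middle blocks, minus a shift of block means, plus one corner block. Each of the three terms has operator norm at most one, and each of the $r$ averaging blocks has Frobenius norm one. This gives $\|H_I\|\le3$ and (12). (For $r=2$, we simply have $H_I=0$.) The equality $H_I\mathbf 1=0$ is clear from the definition. If $k$ is the $d$-th index of $B_h$, then
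$$\mathbf 1_k^{\mathsf T}H_I\xi=\begin{cases}(\ell-d)\xi^{(h-1)}-\ell\xi^{(1)}+\sum_{i\in B_h,\,i\le k}\xi_i,&1<h<r,\\ (\ell-d)(\xi^{(r-1)}-\xi^{(1)}),&h=r.\end{cases}$$
The coefficients lie in $[-1,1]$, occupy at most three blocks, and vanish when $k$ is the last index of $I$. This proves the rest of (11).

**The measurement.** For $j=0,\dots,J$, put
$$\ell_j=4^{J-j},\qquad r_j=4^J2^{-j},\qquad \delta_j=r_j^{-1/2}.$$
Divide $[1,m]$ into $8^j$ intervals of length $r_j\ell_j$, called the intervals of *level* $j$. For each of them, define $H_I$ with $(r,\ell)=(r_j,\ell_j)$. We will use
$$\sum_j\delta_j\le4,\qquad \delta_j\sqrt{\ell_j}=2^{-j/2},\qquad \sum_j\ell_j\le\sum_jr_j\le2\sqrt m. \tag{13}$$

Give each interval $I$ of level $j$ an independent pointer with $[x_I,p_I]=i$. Its momentum wave function is $\delta_j^{-1/2}\cos(\pi p/(2\delta_j))$ for $|p|\le\delta_j$, and zero elsewhere. Thus $|p_I|\le\delta_j$, $Ex_I=0$ and $Ex_I^2=\pi^2r_j/4$. Define
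$$T_j=\prod_{I\text{ of level }j}e^{-ip_IQ(H_I)},\qquad \Gamma_j=\prod_{I\text{ of level }j}e^{-ip_IH_I},$$
$$T=T_0T_1\cdots T_J,\qquad \Gamma=\Gamma_0\Gamma_1\cdots\Gamma_J,\qquad \Lambda_j=\Gamma_{j+1}\cdots\Gamma_J.$$

We measure the commuting operators $z_i=T^*\xi_iT$ and $y_I=T^*x_IT$. By (9),
$$z=\Gamma\xi,\qquad y_I=x_I+Q(\Lambda_j^{-1}H_I\Lambda_j)\quad(I\text{ of level }j). \tag{14}$$
Since $\Gamma$ is lower triangular, $z_i$ is a function of $\xi_1,\dots,\xi_i$ and the pointer momenta. The operator $y_I$ is the conjugate of $x_I$ by only those factors of $T$ whose intervals lie in $I$.

At time $k$ we release $z_k$ and all $y_I$ for which $I$ ends at $k$. The joint spectral measure of all data released so far acts only on the first $k$ samples and the ancillas. Taking its expectation in the ancilla state gives POVMs satisfying (1).

By (11), $T$ commutes with a common displacement of all samples. The joint distribution of $z-\zeta\mathbf 1$ and the $y_I$ is therefore independent of $\zeta$. We set $\zeta=0$ in the following calculations. By (11) and (13), $\|\Lambda_j^{\pm1}\|\le e^{12}$ for all possible pointer momenta.

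**The amplitude.** Put $Z_k=\sum_{i\le k}z_i=(\mathbf 1_k+f_k)^{\mathsf T}\xi$, where
$$f_k^{\mathsf T}=\mathbf 1_k^{\mathsf T}(\Gamma-1)=\sum_{j=0}^J\mathbf 1_k^{\mathsf T}(\Gamma_j-1)\Lambda_j.$$
At each level, only the interval containing $k$ can contribute. Using $e^{-ipH}-1=-iH\int_0^pe^{-isH}ds$, together with (11) and (13), we get
$$\|f_k\|\le C\sum_j\delta_j\sqrt{\ell_j}\le C. \tag{15}$$

The vector $f_k$ is supported in $[1,k]$, and $\Gamma\mathbf 1=\mathbf 1$. Hence $f_k^{\mathsf T}\mathbf 1_k=0$. The $\xi_i$ are independent centered complex Gaussians of variance $N+1$, independent of the momenta. It follows that
$$EZ_k=0,\qquad E|Z_k|^2=(N+1)(k+E\|f_k\|^2)\le(N+1)(k+C).$$

**The photon number.** Let $k'$ be the largest multiple of $2^J$ not exceeding $k$. The base 8 expansion of $k'/2^J$ gives a partition $\mathcal P_k$ of $[1,k']$ with at most seven intervals of each level. Put $Y_k=\sum_{I\in\mathcal P_k}y_I$.

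Write $j(I)$ for the level of $I$. Since $\Lambda_{j(I)}$ commutes with $\Pi_I$, (14) gives
$$Y_k=\sum_{I\in\mathcal P_k}x_I+Q(\Pi_k)-Q(R_k),$$
$$R_k=\Pi_k-\Pi_{k'}+\sum_{I\in\mathcal P_k}\Lambda_{j(I)}^{-1}(\Pi_I-H_I)\Lambda_{j(I)}.$$
The terms of $R_k$ occupy disjoint diagonal blocks within $[1,k]$. By (12) and (13),
$$d_k:=\operatorname{Tr}R_k=k-k'+2\sum_{I\in\mathcal P_k}\ell_{j(I)}\le C\sqrt m,\qquad \|R_k\|_F^2\le C\sqrt m.$$
In particular, $d_k$ is nonnegative and does not depend on the momenta.

Let $\|X\|_\rho^2$ be the expectation of $X^*X$ in the initial state of the samples and ancillas. On this state, $Q(\Pi_k)$ acts as $K_k$, because the modes $\nu_i$ are in the vacuum. Apply (10) at fixed momenta and then use the triangle inequality. This gives $EY_k=(k-d_k)N$ and
$$\|Y_k-K_k+Nd_k\|_\rho^2\le2\sum_{I\in\mathcal P_k}Ex_I^2+2\|Q(R_k)-Nd_k\|_\rho^2\le C(N+1)^2\sqrt m. \tag{16}$$

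Finally, $K_k$ has variance $vk$ and is independent of the $x_I$. By (10), its covariance with $-Q(R_k)$ is $-vd_k\le0$. Thus $\operatorname{Var}Y_k\le vk+C(N+1)^2\sqrt m$, which proves Proposition 7. ∎

### 3.5 Construction of a real-time estimator attaining the trade-off

We prove Theorem 2 with the following procedure.

**Step 1.** For $s=0,1,\dots$, let *stage* $s$ consist of the samples $2^s,\dots,2^{s+1}-1$. Divide it into $m_s=2^s/L_s$ consecutive groups of length $L_s=2^{\lfloor\gamma s\rfloor}$.

**Step 2.** Within each group, use the chain of [1]. Store the first sample. When the $i$-th sample arrives, a beam splitter performs
$$\rho_{\sqrt{i-1}\,\zeta,N}\otimes\rho_{\zeta,N}\longmapsto\rho_{\sqrt i\,\zeta,N}\otimes\rho_{0,N}.$$
Count the photons of the second output immediately. The count has mean $N$ and variance $v$.

**Step 3.** At the end of each group, pass the stored state $\rho_{\sqrt{L_s}\zeta,N}$ to the measurement of Proposition 7. Each stage has its own copy of this measurement, with $m=m_s$.

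**Step 4.** At time $n$, let $k_s$ be the number of completed groups of stage $s$. Let $Z^{(s)},Y^{(s)}$ be the latest reports of that stage, taken to be zero if $k_s=0$. Let $\Sigma_n$ be the sum of all photon counts and all $Y^{(s)}$. Put $n'=\sum_sL_sk_s$, and define the known number $n''$ by $E\Sigma_n=n''N$. Report
$$\hat\zeta_n=\frac1{n'}\sum_s\sqrt{L_s}\,Z^{(s)},\qquad \hat N_n=\frac{\Sigma_n}{n''}.$$
If a denominator vanishes, report a constant.

This is a real-time estimator. Summing over the stages that have begun, we have $\sum L_s\le Cn^\gamma$ and $\sum\sqrt{m_s}\le Cn^{(1-\gamma)/2}$. The number of photon counts plus $\sum k_s$ is $n$ or $n-1$. Therefore
$$0\le n-n'\le n^\gamma,\qquad 0\le n-n''\le Cn^{(1-\gamma)/2}.$$
For $n\ge n_0$, both denominators are at least $n/2$, and both estimates are unbiased.

The photon counts and the reports of different stages are independent. Proposition 7 thus gives
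$$E|\hat\zeta_n-\zeta|^2\le\frac{(N+1)(n+Cn^\gamma)}{n'^2},\qquad E(\hat N_n-N)^2\le\frac{vn+C(N+1)^2n^{(1-\gamma)/2}}{n''^2}.$$
Substituting the bounds on $n'$ and $n''$ proves Theorem 2. ∎

## 4 Spin 1/2 system

Consider the full family
$$\rho_{\zeta,\mu}=\begin{pmatrix}1-\mu&\bar\zeta\\ \zeta&\mu\end{pmatrix}$$
at a point with $\zeta=0$ and $0<\mu<1/2$. Every state that is neither pure nor maximally mixed has this form in some basis. In this section, put $v=\mu(1-\mu)$. The losses relative to the RLD bound are
$$w_n=n^2E|\hat\zeta_n|^2-n(1-\mu),\qquad u_n=n^2E(\hat\mu_n-\mu)^2-nv.$$

**Theorem 8.** *Every real-time estimator that is locally unbiased at this point for all large $n$ satisfies $\limsup n^{-1/3}(w_n+u_n)>0$. Some such estimator, depending on the point, has $w_n+u_n=O(n^{1/3})$.*

### 4.1 Lower bound

In Section 3.2, replace $a_i$ by $\sigma_i=|0\rangle\langle1|$, $N$ by $\mu$, and $N+1$ by $1-\mu$. The square root expressions for the derivatives in (5) remain valid. So do (6) and the locally unbiased part of Lemma 5.

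For a normalized linear combination $b$ of the $\sigma_i$, we have
$$[K_n,b]=-b,\qquad [b,b^*]\le1,\qquad \operatorname{tr}\rho\,b^*b=\mu,\qquad \operatorname{tr}\rho(b^*b)^2\le2\mu.$$
For the last inequality, the terms $\sigma_i^*\sigma_j$ of $b^*b$ with $i=j$ contribute at most $\mu$, and so do those with $i\ne j$. These four relations are all that the proof of Lemma 6 uses, so it holds with the constant $\mu^2/96$. Inequality (8) follows as before, and it gives the lower bound.

### 4.2 Construction of a locally unbiased estimator

Use the stages and groups of Section 3.5 with $\gamma=1/3$. A stage has $m\le4L^2$ groups of length $L$. At the end of each group, measure its total spin $S$. As in [4], identify the spin $S$ space with the span of the number states $|0\rangle,\dots,|2S\rangle$. On this space, the sums over the group become
$$\sum\sigma_i^*\sigma_i=L/2-S+a^*a,\qquad \sum\sigma_i^*=a^*\sqrt{2S-a^*a}.$$
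Given $S$, the state is the normalized restriction of $\rho_{0,N}$ to this span, where $N/(N+1)=q:=\mu/(1-\mu)$.

Put $\alpha=1/2-\mu$ and $D=\sqrt{\max\{2S,\alpha L\}}$. Since $2S\ge L-2\sum\sigma_i^*\sigma_i$, Hoeffding's inequality gives $P(2S<\alpha L)\le e^{-cL}$. Outside this event, $|\sqrt{2S-l}-D|\le l/\sqrt{\alpha L}$ for $0\le l\le2S$. Hence
$$\Bigl\|\sum\sigma_i^*-Da^*\Bigr\|_\rho^2\le C/L. \tag{17}$$
These errors are centered and independent between groups. Their sum over any number of groups in a stage has squared norm at most $Cm/L\le CL$.

Apply Section 3.4 to the modes obtained from the groups, replacing $H_I$ by $\mathbf D^{-1}H_I\mathbf D$, where $\mathbf D=\operatorname{diag}(D_1,D_2,\dots)$. Both $\Gamma$ and $R_k$ undergo the same similarity, whose condition number is at most $\alpha^{-1/2}$. The data released after $k$ groups involve only $D_1,\dots,D_k$, so the measurement is still real-time.

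Now put $Z_k=\sum_{i\le k}D_iz_i=(\mathbf 1_k+f_k)^{\mathsf T}\mathbf D\xi$. For untruncated thermal inputs, (15) and the proof of (16) give
$$\Bigl\|\Bigl(Z_k-\sum_{i\le k}D_ia_i\Bigr)^*\Bigr\|_\rho^2\le CL,\qquad \Bigl\|Y_k+Nd_k-\sum_{i\le k}a_i^*a_i\Bigr\|_\rho^2\le C\sqrt m\le CL. \tag{18}$$
The first bound uses that $(\xi_i-a_i)^*=\nu_i$ annihilates the vacuum.

Given the spins, the actual input state is at most $\prod_i(1-q^{2S_i+1})^{-1}$ times the thermal state. The mean of this factor is at most $(1+Ce^{-cL})^m$, which is bounded. Thus (18) also holds for the actual inputs.

At time $n$, let $F$ be the sum of the latest $Z_k$ of the stages. Let $F'$ be the sum of their latest $Y_k+Nd_k$, plus $L/2-S-L\mu$ for each completed group. The unfinished group contributes $O(L)$ to the squared norms of $A_n^*$ and $K_n-n\mu$. Summing (17) and (18) over the stages by the triangle inequality, we obtain
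$$\|(F-A_n)^*\|_\rho^2+\|F'-K_n+n\mu\|_\rho^2\le Cn^{1/3}.$$

The identities $A_n^*\rho=(1-\mu)\partial_\zeta\rho$ and $(K_n-n\mu)\rho=v\,\partial_\mu\rho$, together with (6), show that the two terms on the left equal
$$E|F-(1-\mu)\bar l_\zeta|^2+\frac{1-\mu}\mu W_n\qquad\text{and}\qquad E(F'-vl_\mu)^2+U_n.$$
Therefore $W_n,U_n=O(n^{1/3})$.

Finally, every $Q(X)$ commutes with $Q(1)$ by (9), and the ancilla vacuum is phase invariant. A common phase rotation of the samples thus rotates all $z_i$ and leaves the other data unchanged. This symmetry implies $El_\zeta^2=E[l_\zeta l_\mu]=0$. Hence, for large $n$, the estimates
$$\hat\zeta_n=\frac{\bar l_\zeta}{E|l_\zeta|^2},\qquad \hat\mu_n=\mu+\frac{l_\mu}{El_\mu^2}$$
are locally unbiased. Their MSEs are $v/(n\mu-W_n)$ and $v^2/(nv-U_n)$, so both losses are $O(n^{1/3})$. This proves Theorem 8. ∎

## 5 Conclusion

For the displaced thermal states with weight $\operatorname{diag}(g,g,g_0)$, reporting after every sample preserves the first order RLD bound and makes the optimal order of the remainder $n^{-5/3}$. Quantum information kept across the reports gives a strict improvement over every prescheduled batch estimator. We have not determined the optimal constant, nor treated weights that distinguish the two quadratures. For the spin 1/2 system, it remains open whether a single estimator attains the order $n^{-5/3}$ locally uniformly.
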